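\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,times}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A DIRECT PROOF OF ILL-POSEDNESS FOR SHAPE-CONSTRAINED\\ INSTRUMENTAL VARIABLE REGRESSION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a shorter proof of the theorem of Scaillet (2016) that nonparametric instrumental variable regression stays locally ill-posed under monotonicity, nonnegativity and convexity constraints. The proof consists of adding a monomial to the regression function and bounding one integral. We also show that the theorem holds without any bound on the densities.

\medskip
\noindent\textit{JEL Classification:} C14, C26.

\noindent\textit{Keywords:} Instrumental Variables, Shape Restrictions, Local Ill-Posedness.
\end{abstract}

\section{Introduction}

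Let $Y=\varphi_0(X)+U$, where the regressor $X$ may be endogenous, and let $Z$ be an instrument. Both $X$ and $Z$ take values in $[0,1]$. Nonparametric instrumental variable regression seeks to recover $\varphi_0$ from the restriction
\begin{equation}
E[Y-\varphi_0(X)\mid Z]=0. \label{model}
\end{equation}
This inverse problem is typically ill-posed: a function can almost satisfy (\ref{model}) and yet be far from $\varphi_0$ (Newey and Powell (2003), Hall and Horowitz (2005), Darolles, Fan, Florens, and Renault (2011)). Economic theory often determines the shape of $\varphi_0$, and it is natural to ask whether this information removes the instability. Chetverikov and Wilhelm (2015) obtain a stability bound for monotone functions under a monotone instrument, in an $L^2$ norm truncated near the endpoints. Their Remark 4 explains that truncation lets the $L^1$ norm of a monotone function control its $L^2$ norm. For the full $L^2$ norm, Scaillet (2016, Proposition 1) proves that the problem remains locally ill-posed under monotonicity, under monotonicity with nonnegativity, and under convexity.

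His proof is the only earlier one we know. It perturbs $\varphi_0$ by a multiple of $-(1-x)^n$, bounds the conditional expectation of the perturbation, deduces weak convergence, extracts a convergent subsequence by compactness, and identifies the limit. That perturbation is negative and concave, so the argument has to be applied again, to normalized powers of $1+x$, for the other constraints.

The idea of using normalized powers, and the bound on their conditional expectation, are Scaillet's. We simplify the proof in two ways. First, the monomial $x^n$ is nonnegative, increasing and convex at once, so one construction serves for all the constraints. Second, we apply the bound directly to the minimum distance criterion, which removes weak convergence, compactness and subsequences from the proof. The next section gives this proof, and then a separate extension to unbounded densities.

\section{Ill-posedness with shape constraints}

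Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mathcal X)$, where $\mathcal X=[0,1]$ carries Lebesgue measure. Let $L^2(\mathcal Z)$ have the scalar product $\langle q_1,q_2\rangle_{\mathcal Z}=E[q_1(Z)q_2(Z)]$. With $f_{X|Z}$ the conditional density of $X$ given $Z$, put
\[
(A\varphi)(z):=\int_0^1\varphi(x)f_{X|Z}(x|z)\,dx .
\]
By (\ref{model}), the minimum distance criterion for $\varphi_0\in L^2(\mathcal X)$ is
\begin{equation}
Q_\infty(\varphi):=E\big[E[Y-\varphi(X)\mid Z]^2\big]
=E\big[(A(\varphi-\varphi_0))(Z)^2\big]. \label{crit}
\end{equation}
Scaillet (2016) works under the following hypotheses.

\medskip
\noindent\textbf{Assumption 1:} \textit{Equation (\ref{model}) has no solution in $L^2(\mathcal X)$ other than $\varphi_0$.}

\medskip
\noindent\textbf{Assumption 2:} \textit{$A:L^2(\mathcal X)\to L^2(\mathcal Z)$ is a compact operator.}

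\medskip
\noindent\textbf{Assumption 3:} \textit{$f_{X|Z}\le C$ for some finite constant $C$.}

\medskip
He imposes Assumption 3, together with boundedness of the density of $Z$, as an unnumbered regularity condition just before his proposition. We use only Assumption 3, so the following statement contains his theorem.

\begin{proposition}
Let $\varphi_0$ satisfy any combination of monotonicity, nonnegativity and convexity constraints, and let Assumption 3 hold. Then the constrained minimum distance problem is locally ill-posed: whenever $0<\varepsilon<r$, there are functions $\varphi_n\in L^2(\mathcal X)$ that obey the same constraints and satisfy
\[
\|\varphi_n-\varphi_0\|=\varepsilon<r,\qquad Q_\infty(\varphi_n)\to 0=Q_\infty(\varphi_0).
\]
\end{proposition}

\noindent\textbf{Proof:} Set
\[
\varphi_n:=\varphi_0+\varepsilon\psi_n,\qquad \psi_n(x):=\sqrt{2n+1}\;x^n,
\]
with $1-x$ in place of $x$ if the constraint is that $\varphi_0$ be nonincreasing. The function $\psi_n$ is nonnegative, convex, and monotone in the required direction. Sums preserve these properties, so $\varphi_n$ obeys the constraints. Since $\int_0^1\psi_n(x)^2dx=1$, we have $\|\varphi_n-\varphi_0\|=\varepsilon$. Finally, (\ref{crit}) and $0\le f_{X|Z}\le C$ give
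\[
Q_\infty(\varphi_n)\le\Big(\varepsilon C\int_0^1\psi_n(x)\,dx\Big)^2
=\varepsilon^2C^2\,\frac{2n+1}{(n+1)^2}\longrightarrow 0. \tag*{$\square$}
\]

Every derivative of $x^n$ is nonnegative on $[0,1]$. The same proof therefore covers any collection of constraints $\nabla^m\varphi\ge0$, $m\ge0$, including the higher order ones that Scaillet (2016) mentions. This completes the proof of his result.

His proposition itself names only Assumptions 1 and 2, although its proof uses the density bound. We now show that the bound can be dropped. This adds, for instance, the Gaussian copula with correlation in $(0,1)$ of Chetverikov and Wilhelm (2015, Example 1), whose density is square integrable but unbounded. We use the textbook subsequence argument for compact operators, as Scaillet does, with the Cauchy--Schwarz inequality in place of the density bound.

\begin{proposition}
Proposition 1 remains true with Assumption 2 in place of Assumption 3.
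\end{proposition}

\noindent\textbf{Proof:} Keep the same $\varphi_n$, again reading $(1-x)^n$ for $x^n$ in the nonincreasing case. As $\|\psi_n\|=1$ and $A$ is compact, $A\psi_n$ has a limit $\xi\in L^2(\mathcal Z)$ along a subsequence. Let $g:=A^*\xi\in L^2(\mathcal X)$, where $A^*$ is the adjoint of $A$. The Cauchy--Schwarz inequality and dominated convergence give
\[
\langle A\psi_n,\xi\rangle_{\mathcal Z}^2=(2n+1)\Big(\int_0^1x^ng(x)\,dx\Big)^2
\le\frac{2n+1}{n+1}\int_0^1x^ng(x)^2\,dx\longrightarrow0 .
\]
Along the subsequence the left side tends to $\langle\xi,\xi\rangle_{\mathcal Z}^2$. Hence $\xi=0$, and by (\ref{crit}) this subsequence satisfies $Q_\infty(\varphi_n)\to0$. \hfill$\square$

\end{document}
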